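# Unmatched Projector/Backprojector Pairs: Short Proofs of the Convergence Criterion and the Perturbation Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomographic software often uses a backprojector $B$ that differs from the transpose of the forward projector $A$. Elfving and Hansen gave an eigenvalue criterion for the convergence of the resulting stationary iteration. We give a short, self-contained proof of this criterion in its precise form. If $BAx=Bb$ is consistent and $\mu>0$ is the relaxation parameter, the iteration converges from every starting vector exactly when $|1-\mu\lambda|<1$ for all eigenvalues $\lambda$ of $BA$ restricted to its range. The proof is an induction with one use of the triangle inequality, and it needs no canonical form or spectral radius formula. We also give short proofs of their first-order perturbation bounds, for rank-preserving perturbations and minimum-norm corrections, and of their $\sqrt{k}$ noise bounds for two special cases of the convergent iteration.

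**Key words.** unmatched backprojector, stationary iteration, singular linear system, perturbation theory, computed tomography

**AMS subject classifications.** 65F10, 65F22

## 1. Introduction

In computed tomography, discretization produces a linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m, \tag{1}$$

which may be rank deficient and inconsistent. Algebraic reconstruction methods alternate between multiplications with $A$ and with a backprojector $B\in\mathbb R^{n\times m}$. The two operations are often discretized separately, so that $B\ne A^T$ and the matrix $BA$ that drives the iteration is nonsymmetric.

Following Zeng and Gullberg [15], Elfving and Hansen [6] analyzed such unmatched pairs. We take their main theorem to be the necessary and sufficient convergence condition [6, Proposition 4], on which later work such as [4] is built. Its proof is brief because the limit process is handled by a quoted theorem on singular systems, due to Shi, Wei and Zhang [12]. Dong et al. [4] supply a block decomposition in their analysis of a shifted iteration, but they rely on the same theorem. Hansen and Hochstenbach [9] state a related condition for Kaczmarz's method in terms of a restricted iteration operator.

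The criterion can also be derived from the classical theory of convergent matrix powers [10], [2, Chapter 7]. There one passes to the Jordan form, separates the blocks for the eigenvalue one, estimates the powers of the other blocks, and identifies the limit. The estimate of the powers can be replaced by the spectral radius formula, which has elementary proofs [3], [13], but the singular part must then still be split off.

Our goal is a proof without these steps. We follow the residuals, which stay in the range of $BA$, and show by induction on the dimension that their norms have a finite sum. Convergence follows at once, because the iterates are the partial sums of a multiple of the residuals. From spectral theory we use only that an operator on a nonzero finite-dimensional complex space has an eigenvalue.

The devices involved are known. Axler [1, Chapter 5] uses the same descent to a smaller invariant subspace to triangularize an operator. Removing one eigenvalue at a time through a first-order recurrence is the idea of Putzer's method [11] and its discrete version [5]. Our contribution is to combine them into a direct proof of the criterion.

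The statement of [6, Proposition 4] does not say how zero eigenvalues are to be treated, and it fails both if they are always counted and if they are always ignored. We prove the correct version, which is equivalent to the condition [6, Proposition 3] from which it was derived. For completeness we also prove the perturbation and noise bounds [6, Propositions 1, 2, 6 and 9]. There the gain is smaller, since the algebra is largely that of [6].

Section 2 treats the perturbation bounds. Section 3, which is independent of Section 2, contains the main proof and the noise bounds. Section 4 gives three examples that explain the wording of our statements.

We write $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$ for range and null space, $P_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$, $\dagger$ for the pseudoinverse, $\rho$ for the spectral radius, and $\|\cdot\|$ for the 2-norm. We assume $A\neq0$ and let $\sigma_r$ be its smallest nonzero singular value. Results in [6] are cited by their numbers in the accepted manuscript.

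## 2. First-Order Perturbation Analysis

Fix $A$ and $\bar b$, and let

$$\tilde A=A+E_1,\qquad \hat A^T=A^T+E_2,\qquad b=\bar b+\delta b,$$

where $\|E_1\|,\|E_2\|,\|\delta b\|\le\varepsilon$. The $O$-terms refer to $\varepsilon\to0$, with constants that depend only on the unperturbed problem and the chosen solution of it.

The derivation in [6] differentiates the normal equations and relies on the smoothness of the pseudoinverse at constant rank. All that is needed is the following consequence of Wedin's theory [14], which we prove directly by a dimension count.

**Lemma 1.** *Let $H=A^TA$ or $H=AA^T$, and let $G=H+E$ have the same rank as $H$. If $E=O(\varepsilon)$ and $g=O(\varepsilon)$, then $G^\dagger g=H^\dagger g+O(\varepsilon^2)$.*

*Proof.* For small $\varepsilon$ we have $\|Gu\|\ge\frac12\sigma_r^2\|u\|$ for all $u\in\mathcal R(H)$. Since the ranks agree, $G$ maps $\mathcal R(H)$ onto $\mathcal R(G)$. Hence there is a $u\in\mathcal R(H)$ with $Gu=P_{\mathcal R(G)}g$, and $u=O(\varepsilon)$.

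The residual $s=g-Gu=O(\varepsilon)$ satisfies $G^Ts=0$. Thus $H^\dagger s=(H^\dagger)^2Hs=-(H^\dagger)^2E^Ts=O(\varepsilon^2)$, and

$$u=H^\dagger Hu=H^\dagger(g-s-Eu)=H^\dagger g+O(\varepsilon^2).$$

Finally, $G^\dagger g=G^\dagger Gu$ is the point of $\mathcal R(G^T)$ nearest to $u$. The identity $u=G^TH^\dagger u-E^TH^\dagger u$ shows that its distance from $u$ is $O(\varepsilon^2)$. ∎

### 2.1. The Least Squares Problem

Let $\bar x$ minimize $\|\bar b-Ax\|$, and put $\bar r=\bar b-A\bar x$, so that $A^T\bar r=0$. The unmatched normal equations $\hat A^T\tilde A(\bar x+\delta x)=\hat A^Tb$ can be written as

$$\hat A^T\tilde A\,\delta x=\hat A^T(b-\tilde A\bar x)=\hat A^T(\delta b-E_1\bar x)+E_2\bar r. \tag{2}$$

They need not be consistent. As in [6], the correction $\delta x$ is obtained by applying a pseudoinverse.

**Proposition 2.** *Suppose that $\operatorname{rank}(\hat A^T\tilde A)=\operatorname{rank}(A)$, and let $\delta x$ be the minimum-norm least squares solution of (2). Then*

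$$\|\delta x\|\le\frac{1}{\sigma_r}\big(\|P_{\mathcal R(A)}\delta b\|+\|E_1\bar x\|\big)+\frac1{\sigma_r^2}\|E_2\bar r\|+O(\varepsilon^2). \tag{3}$$

*Proof.* Apply Lemma 1 to (2) with $H=A^TA$. Since $(A^TA)^\dagger A^T=A^\dagger$,

$$\delta x=A^\dagger(\delta b-E_1\bar x)+(A^TA)^\dagger E_2\bar r+O(\varepsilon^2).$$

Now use $A^\dagger=A^\dagger P_{\mathcal R(A)}$ and take norms. ∎

### 2.2. The Minimum-Norm Problem

Now let $AA^T\bar y=\bar b$ and $\bar x=A^T\bar y$. The perturbed problem is $\tilde A\hat A^T(\bar y+\delta y)=b$ with $\bar x+\delta x=\hat A^T(\bar y+\delta y)$, that is,

$$\tilde A\hat A^T\delta y=\delta b-E_1\bar x-\tilde AE_2\bar y,\qquad \delta x=E_2\bar y+\hat A^T\delta y. \tag{4}$$

**Proposition 3.** *Suppose that $\operatorname{rank}(\tilde A\hat A^T)=\operatorname{rank}(A)$, and let $\delta y$ be the minimum-norm least squares solution of the first system in (4). Then*

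$$\|\delta x\|\le\frac1{\sigma_r}\big(\|\delta b\|+\|E_1\bar x\|\big)+\|E_2\bar y\|+O(\varepsilon^2).$$

*Proof.* Apply Lemma 1 to (4) with $H=AA^T$. Since $A^T(AA^T)^\dagger=A^\dagger$,

$$\delta x=A^\dagger(\delta b-E_1\bar x)+(I-A^\dagger A)E_2\bar y+O(\varepsilon^2).$$

The matrix $I-A^\dagger A$ is an orthogonal projector, so taking norms gives the bound. ∎

## 3. Convergence Analysis

Let $B\in\mathbb R^{n\times m}$ be arbitrary and let $\mu>0$. The BA iteration of [6] is

$$x^{k+1}=x^k+\mu B(b-Ax^k),\qquad k=0,1,\dots \tag{5}$$

Put $C=BA$ and $T=I-\mu C$. The residuals $r^k=Bb-Cx^k$ satisfy $x^{k+1}=x^k+\mu r^k$, and hence $r^{k+1}=r^k-\mu Cr^k$. Therefore

$$r^k=T^kr^0,\qquad x^k=x^0+\mu\sum_{j=0}^{k-1}r^j. \tag{6}$$

Eigenvalues of a restriction to a real subspace are taken over $\mathbb C$, that is, on the complex span of the subspace.

### 3.1. The Convergence Criterion

The only estimate that we need is the following.

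**Lemma 4.** *Let $\mathcal W\subseteq\mathbb C^n$ be a $T$-invariant subspace on which all eigenvalues of $T$ have modulus less than one. Then $\sum_{k\ge0}\|T^kv\|<\infty$ for every $v\in\mathcal W$.*

*Proof.* We use induction on $\dim\mathcal W$, the case $\mathcal W=\{0\}$ being trivial. Let $\tau$ be an eigenvalue of $T$ on $\mathcal W$. Then $(T-\tau I)\mathcal W$ is a $T$-invariant proper subspace of $\mathcal W$, and it contains $w=Tv-\tau v$. By induction, $L=\sum_{k\ge0}\|T^kw\|$ is finite. Since $T^{k+1}v=\tau\,T^kv+T^kw$, the partial sums $s_N=\sum_{k=0}^N\|T^kv\|$ satisfy

$$s_N\le\|v\|+|\tau|\,s_N+L.$$

Hence $s_N\le(\|v\|+L)/(1-|\tau|)$ for all $N$. ∎

We can now prove the main result. The consistency hypothesis in it is the standing assumption of [6, Section 3].

**Proposition 5.** *Suppose that $Bb\in\mathcal R(C)$. The iteration (5) converges to a solution of $Cx=Bb$ for every $x^0\in\mathbb R^n$ if and only if every eigenvalue $\lambda$ of the restriction of $C$ to $\mathcal R(C)$ satisfies*

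$$\Re(\lambda)>0\qquad\text{and}\qquad 0<\mu<\frac{2\,\Re(\lambda)}{|\lambda|^2}. \tag{7}$$

*Proof.* Let $\mathcal W$ be the complex span of $\mathcal R(C)$, which is invariant under $C$ and $T$. As $x^0$ runs through $\mathbb R^n$, the residual $r^0$ runs through $\mathcal R(C)$. Since $|1-\mu\lambda|^2=1-\mu\big(2\Re(\lambda)-\mu|\lambda|^2\big)$, condition (7) is equivalent to $|1-\mu\lambda|<1$.

If the condition holds, then $\sum_k\|r^k\|<\infty$ by Lemma 4. By (6) the iterates converge, and their limit solves $Cx=Bb$ because $r^k\to0$.

Conversely, suppose that the iterates converge for every $x^0$. Then $T^kr^0=(x^{k+1}-x^k)/\mu\to0$, so by linearity $T^kv\to0$ for all $v\in\mathcal W$. If $v\in\mathcal W$ is an eigenvector of $C$ with eigenvalue $\lambda$, this says that $(1-\mu\lambda)^k\to0$. Hence $|1-\mu\lambda|<1$. ∎

The proof is complete at this point. The next three remarks relate it to other forms of the criterion and record two by-products.

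**Remark 6.** Every eigenvector of $C$ with a nonzero eigenvalue lies in $\mathcal W$. Zero is an eigenvalue on $\mathcal W$ exactly when $\mathcal R(C)\cap\mathcal N(C)\neq\{0\}$. Thus the criterion says that *(7) holds for all nonzero eigenvalues of $C$, and $\operatorname{rank}(C^2)=\operatorname{rank}(C)$.*

It is also equivalent to the condition $\rho(PT)<1$, with $P=P_{\mathcal R(C^T)}$, that [6, Proposition 3] quotes from [12]. Indeed, $C$ maps $\mathcal R(C^T)$ bijectively onto $\mathcal R(C)$, and $C(PT)=TC$. So $PT$ on $\mathcal R(C^T)$ is similar to $T$ on $\mathcal R(C)$, and any further eigenvalues of $PT$ are zero. Hence that proposition follows from ours as well.

**Remark 7.** The argument also gives the linear rate. Under the conditions of Proposition 5, let $x^*$ be the limit, and choose $\theta\in(0,1)$ larger than all $|1-\mu\lambda|$ with $\lambda$ an eigenvalue of $C$ on $\mathcal W$. Lemma 4 applies equally to $T/\theta$, and therefore

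$$\|x^*-x^k\|\le\mu\,\theta^k\sum_{j\ge k}\theta^{-j}\|r^j\|=O(\theta^k).$$

**Remark 8.** For one prescribed starting vector, such as $x^0=0$, take $\mathcal W$ to be the complex span of $r^0,Cr^0,C^2r^0,\dots$ The same proof shows that the iterates converge, necessarily to a solution, if and only if (7) holds for the eigenvalues of $C$ on this space. For the converse, note that $T^kC^jr^0=C^jr^k\to0$. No consistency assumption is needed here.

### 3.2. The Noise Error

Suppose that the eigenvalue condition of Proposition 5 holds. Telescoping gives

$$\mu\sum_{j=0}^{k-1}T^jC=I-T^k. \tag{8}$$

By Lemma 4, applied to the columns of $C$, the constant $c_T=\sup_j\|T^j\|$ is finite.

Run (5) from the same starting vector with data $\bar b+\delta b$ and with data $\bar b$. The difference of the $k$th iterates is the noise error

$$e_{\mathrm N}^k=S_k\,\delta b,\qquad S_k=\mu\sum_{j=0}^{k-1}T^jB.$$

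By (8) we have $S_kA=I-T^k$. This identity gives both [6, Proposition 6] and [6, Proposition 9]. The proof of (b) condenses the computation in [6], which extends the Landweber estimate [7, Lemma 6.2].

**Proposition 9.** *Assume the eigenvalue condition of Proposition 5, and put $\gamma=\mu\,c_T(1+c_T)$.*

*(a) If $\delta b=A\,\delta c+\delta b_{\mathcal N}$ with $B\,\delta b_{\mathcal N}=0$, then $\|e_{\mathrm N}^k\|\le\sqrt{\gamma\|C\|k}\;\|\delta c\|$.*

*(b) If $B=MA^T$ with $M\in\mathbb R^{n\times n}$, then $\|e_{\mathrm N}^k\|\le\sqrt{\gamma\|M\|k}\;\|\delta b\|$.*

*Proof.* In (a) we have $e_{\mathrm N}^k=(I-T^k)\delta c$. By (8), $\|I-T^k\|$ is at most $1+c_T$ and at most $\mu c_Tk\|C\|$. It is therefore at most the geometric mean of these two numbers.

In (b) we have $S_k=N_kA^T$ with $N_k=\mu\sum_{j<k}T^jM$. Hence

$$\|S_k\|^2=\|S_kS_k^T\|=\|(I-T^k)N_k^T\|\le(1+c_T)\,\mu c_Tk\|M\|.\qquad∎$$

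## 4. Examples

The following examples show that the places where our wording differs from [6] are necessary corrections or clarifications.

### 4.1. Zero Eigenvalues

Condition (7) cannot be required of all eigenvalues of $C$. For $A=I$, $B=\operatorname{diag}(1,0)$ and $\mu=1$, the iteration reaches a solution in one step, although $\lambda=0$ violates (7).

Nor is it enough to require (7) of the nonzero eigenvalues, which is how the criterion is quoted in [4, (2.3)]. Take

$$A=I,\qquad B=\begin{pmatrix}1&0&0\\0&0&1\\0&0&0\end{pmatrix},\qquad b=\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad \mu=1.$$

The system is consistent, and the only nonzero eigenvalue, $\lambda=1$, satisfies (7). Yet $x^0=0$ gives $x^k=(0,k,0)^T$. Proposition 5 detects this, because $(0,1,0)^T\in\mathcal R(C)$ is an eigenvector with eigenvalue zero. The condition $\operatorname{rank}(BAB)=\operatorname{rank}(B)$, assumed later in [4], excludes such examples.

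### 4.2. The Choice of Perturbed Solution

Proposition 2 concerns the perturbed solution nearest to $\bar x$. Hansen, Hayami and Morikuni [8] likewise read the bound as one between closest points, and they prove a different bound for minimum-norm solutions.

The distinction matters. Let $A=(1,0)$, $b=\bar b=1$, $\bar x=(1,0)^T$ and $E_1=E_2^T=(0,\varepsilon)$. All first-order terms in (3) vanish, and indeed $\delta x=0$. However, the perturbed solution of minimum norm is $(1,\varepsilon)^T/(1+\varepsilon^2)$, at distance $\varepsilon/\sqrt{1+\varepsilon^2}$ from $\bar x$.

### 4.3. The Residual Term

The last sentence of [6, Proposition 1] says that the term containing $E_2\bar r$ can be dropped when $\mathcal R(E_2)\subseteq\mathcal R(A^T)$. This is not correct. Take $A=(1,0)^T$, $b=\bar b=(0,1)^T$, $E_1=0$ and $E_2=(0,\varepsilon)$. The inclusion holds and the other first-order terms vanish, but $\delta x=\varepsilon$. A valid sufficient condition is $\mathcal R(E_2^T)\subseteq\mathcal R(A)$, since then $E_2\bar r=0$.

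## 5. Conclusion

For a consistent system $BAx=Bb$, the convergence criterion for the BA iteration follows from the residual recurrence (6) and the induction in Lemma 4. Working on the range of $BA$ removes the need to split off the null space or to identify the limit separately, and it shows which zero eigenvalues obstruct convergence. The perturbation bounds, for rank-preserving perturbations and minimum-norm corrections, follow from one dimension count. The two $\sqrt k$ noise bounds follow from the telescoping identity (8).
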